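# Bounding the Error of Sample Transfer in Policy Search via a Single Change of Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the policy gradient estimator of Tirinzoni et al. (2019), which reuses trajectories from several tasks through importance weights computed with an approximate transition model. We give a short, self-contained proof of their bound on its mean squared error. The proof combines bias and variance into the expectation of one function and then changes measure once, using two elementary bounds on the logarithm. It recovers the original constant, never increases the remainder, and also covers unknown source models.

## 1. Introduction

Transferring trajectories between tasks requires importance weights, and these depend on the target dynamics, which are usually unknown. Tirinzoni et al. (2019) propose to choose the model in the weights by minimizing an upper bound on the mean squared error (MSE) of the gradient estimate. This bound, their Theorem 4.1, underlies their model-estimation algorithms and is the result we reprove. Their analysis of negative transfer under known models is independent of it and is not treated here.

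The original proof estimates variance and bias separately. It compares stratified sampling with mixture sampling, bounds the variance by a Rényi divergence plus total variation distances, and splits the bias into two further total variation terms. These are merged by Jensen's and Young's inequalities and converted to Kullback–Leibler (KL) divergences by Pinsker's inequality.

We show that this chain can be replaced by one comparison between the true and the modeled law of the data. No total variation distance appears, and neither the stratification lemma nor Pinsker's inequality is needed.

## 2. Preliminaries

**Policy search.** A task is specified by a function $f:\mathcal S\times\mathcal A\to\mathcal S$. Writing $x_t=(s_t,a_t)$, its transitions are $s_{t+1}=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma_{\mathcal P}^2I)$. All tasks share the initial-state distribution. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, induces a density $p(\tau|\theta,f)$ over trajectories of $T$ steps. With return $\mathcal R(\tau)$ and score $g(\tau)=\sum_{t=0}^{T-1}\nabla_\theta\log\pi_\theta(a_t|s_t)$, the policy gradient is

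$$
\nabla J=\mathbb E_{\tau\sim p(\cdot|\theta,f)}[g(\tau)\mathcal R(\tau)].
$$

**Samples.** For $j=0,\dots,m$ we have $n_j\ge1$ trajectories $\tau_{i,j}\sim p(\cdot|\theta_j,f_j)$, all independent given the tasks. Let $n=\sum_jn_j$ and $\alpha_j=n_j/n$. The indices are partitioned into $\mathcal J_{\rm src}$, where $f_j$ is a known source task, and $\mathcal J_{\rm tgt}$, where $f_j=f$ is the unknown target. We set $\alpha_{\rm tgt}=\sum_{j\in\mathcal J_{\rm tgt}}\alpha_j$. The index $0\in\mathcal J_{\rm tgt}$ holds the defensive samples, collected with the current policy $\theta_0=\theta$.

**Multiple importance sampling.** Given a fixed model $\widetilde f$ of the target, put $\widetilde f_j=\widetilde f$ on $\mathcal J_{\rm tgt}$ and $\widetilde f_j=f_j$ on $\mathcal J_{\rm src}$. Let

$$
\widetilde p_j=p(\cdot|\theta_j,\widetilde f_j),\qquad
\widetilde q=\sum_{j=0}^m\alpha_j\widetilde p_j,\qquad
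w=\frac{\widetilde p_0}{\widetilde q}.
$$

The balance heuristic (Veach & Guibas, 1995) gives the estimator

$$
\widehat\nabla J=\frac1n\sum_{j=0}^m\sum_{i=1}^{n_j}w(\tau_{i,j})\,g(\tau_{i,j})\,\mathcal R(\tau_{i,j}).
$$

Since $\widetilde q\ge\alpha_0\widetilde p_0$, the weights and the exponentiated Rényi divergence $d_2$ satisfy

$$
0\le w\le\frac1{\alpha_0},\qquad
d_2(\widetilde p_0\|\widetilde q):=\mathbb E_{\widetilde q}[w^2]=\mathbb E_{\widetilde p_0}[w]\le\frac1{\alpha_0}.\tag{1}
$$

All functions are measurable, and $\|\cdot\|$ is the Euclidean norm.

## 3. Bounding the Mean Squared Error

### 3.1. Estimating the Target Model

Uncertainty about the target is described by a distribution $\varphi$ over tasks, with pointwise mean $\bar f(x)$ and covariance $\Sigma(x)$. The following is Theorem 4.1 of Tirinzoni et al. (2019), with its constant and remainder made explicit. All proofs are in Appendix A.

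**Theorem 3.1.** *Assume $\|g(\tau)\mathcal R(\tau)\|_\infty\le B$ almost surely. For any model $\widetilde f$, set $p_\alpha=\sum_{j\in\mathcal J_{\rm tgt}}\frac{\alpha_j}{\alpha_{\rm tgt}}\widetilde p_j$ and $c_1=\frac{4\alpha_{\rm tgt}}{\alpha_0^2\sigma_{\mathcal P}^2}$. Averaging over the trajectories and over $f\sim\varphi$,*

$$
\begin{aligned}
\mathbb E\big[\|\widehat\nabla J-\nabla J\|^2\big]\le{}&\frac{dB^2}{n}\,d_2(\widetilde p_0\|\widetilde q)\\
&+c_1dB^2\sum_{t=0}^{T-1}\mathbb E_{\tau\sim p_\alpha}\Big[\|\bar f(x_t)-\widetilde f(x_t)\|^2+\operatorname{Tr}\Sigma(x_t)\Big]+\frac{dB^2}{4n_0n}.
\end{aligned}\tag{2}
$$

The idea is to keep the index $j$ attached to each trajectory. The true gradient is then an expectation under the law of the data, obtained by selecting $j=0$. Hence the bias $b$ is the mean of a bounded vector $\psi$, and this mean would be zero if the model were correct. Writing $\|b\|^2=2b^\top\mathbb E[\psi]-\|b\|^2$ puts the squared bias in the same expectation as the variance. When we pass to the modeled law, the spare $-\|b\|^2$ cancels the second-order cost of the bias.

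**Remark 3.1.** Nothing is lost in the constants. The value of $c_1$ is the one in Equation (21) and Proposition 4.1 of Tirinzoni et al. (2019), so their model-selection objective is unchanged. Their $\mathcal O(n^{-1})$ term stands for $dB^2\alpha_{\rm tgt}/(4n_0^2)$, and ours is $\alpha_0/\alpha_{\rm tgt}\le1$ times this quantity. In particular, ours is $\mathcal O(n^{-1})$ uniformly over sample allocations, including when $n_0$ stays fixed while old target trajectories accumulate.

### 3.2. Allowing Uncertain Sources

The proof uses exactness of the source models only in its last line. It therefore also gives Theorem B.1 of Tirinzoni et al. (2019), with their $\mathcal O(1)$ remainder improved to $\mathcal O(n^{-1})$.

**Corollary 3.1.** *Let the weights use arbitrary models $\widetilde f_0,\dots,\widetilde f_m$, and let each $f_j$ be random with pointwise mean $\bar f_j$ and covariance $\Sigma_j$. Under the same boundedness assumption, (2) holds with its middle term replaced by*

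$$
\frac{4dB^2}{\alpha_0^2\sigma_{\mathcal P}^2}\sum_{j=0}^m\alpha_j\sum_{t=0}^{T-1}\mathbb E_{\tau\sim\widetilde p_j}\Big[\|\bar f_j(x_t)-\widetilde f_j(x_t)\|^2+\operatorname{Tr}\Sigma_j(x_t)\Big].
$$

### 3.3. Relaxing the Rényi Term

To optimize (2) over a continuous model class, Tirinzoni et al. (2019, Theorem 4.2) replace $d_2$ by a KL divergence. This step plays no role in proving Theorem 3.1, but it too has a brief direct proof.

**Proposition 3.1.** *Let $P\ll Q$ be probability measures with $\mathrm dP/\mathrm dQ\le C$ almost surely, and let $\alpha\in(0,1)$. Then*

$$
d_2\big(P\,\|\,\alpha P+(1-\alpha)Q\big)\le1+u(\alpha)D_{\rm KL}(P\|Q),
$$

*where $u(\alpha)=\frac{2C(1-\alpha)^2}{(\alpha C+1-\alpha)^3}$ if $C\le\frac{1-\alpha}{2\alpha}$, and $u(\alpha)=\frac8{27\alpha}$ otherwise.*

## 4. Related Works

The three results above are due to Tirinzoni et al. (2019), up to the remainders, and theirs is the only earlier proof of the MSE bound that we know. We keep its first and last steps: the bias–variance identity and the evaluation of the Gaussian KL divergence. The weight bound in (1) is the principle of defensive sampling (Hesterberg, 1995; Owen & Zhou, 2000). Cortes et al. (2010) and Metelli et al. (2018) control importance sampling error through $d_2$.

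Our change-of-measure step, Lemma A.1, combines two known facts, both reproved below. The first is a variational bound for the KL divergence (Nguyen et al., 2010), stated in the form we need by Ohnishi & Honorio (2021, Lemma 7). The second is $\log(1+z)\ge z-z^2$ for $z\ge-1/2$ (Cesa-Bianchi et al., 2007, Lemma 1). Related second-order comparisons of transition models appear in Talebi & Maillard (2018) and Kakade et al. (2020). Absorbing an error into a negative quadratic term is familiar from least-squares analysis (e.g., Liang et al., 2015). Proposition 3.1 is proved by the convexity comparison behind the result of Taneja (2004) that the original proof invokes.

Our contribution is the test function in (3), which lets one use of Lemma A.1 control the whole MSE, and the smaller remainder that results.

## A. Proofs

### A.1. Proof of Theorem 3.1

We first establish the change of measure.

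**Lemma A.1.** *Let $P$ and $\widetilde P$ be probability measures with the same null sets, let $\lambda>0$, and let $|h|\le\lambda/2$ almost surely. Then*

$$
\mathbb E_P[h]\le\mathbb E_{\widetilde P}\big[h+h^2/\lambda\big]+\lambda D_{\rm KL}(\widetilde P\|P).
$$

*Proof.* Put $r=\mathrm dP/\mathrm d\widetilde P$ and $z=h/\lambda$. Since $|z|\le\frac12$, the power series of the logarithm gives $-\log(1-z)\le z+\frac{z^2}2(1+\frac12+\frac14+\cdots)=z+z^2$. Together with $\log y\le y-1$, this yields

$$
\log r-z-z^2\le\log\big(r(1-z)\big)\le r-1-rz.
$$

Taking expectations under $\widetilde P$ gives $-D_{\rm KL}(\widetilde P\|P)-\mathbb E_{\widetilde P}[z+z^2]\le-\mathbb E_P[z]$. Multiply by $-\lambda$. □

**Theorem 3.1** (restated)**.** *If $\|g(\tau)\mathcal R(\tau)\|_\infty\le B$ almost surely, then (2) holds for every model $\widetilde f$.*

*Proof.* Condition on the tasks $f_0,\dots,f_m$. We may assume $B>0$. Put $G=g\mathcal R/(\sqrt d\,B)$, so that $\|G\|\le1$, and let $M$ be the conditional MSE divided by $dB^2$. Consider the true and the modeled law of an indexed trajectory,

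$$
P(j,\tau)=\alpha_j\,p(\tau|\theta_j,f_j),\qquad\widetilde P(j,\tau)=\alpha_j\,\widetilde p_j(\tau).
$$

They have the same null sets because Gaussian densities are positive. Define

$$
\psi(j,\tau)=\Big(w(\tau)-\frac{\mathbb 1\{j=0\}}{\alpha_0}\Big)G(\tau),\qquad
b=\mathbb E_P[\psi],\qquad
h=\frac{w^2}{n}+2b^\top\psi.\tag{3}
$$

**Writing the error as one expectation.** Under $P$, the two terms of $\psi$ have means $\mathbb E[\widehat\nabla J]$ and $\nabla J$, each divided by $\sqrt d\,B$. Thus $b$ is the normalized bias. Under $\widetilde P$, both terms have mean $\mathbb E_{\widetilde p_0}[G]$, so $\mathbb E_{\widetilde P}[\psi]=0$. The trajectories are independent and each variance is at most the corresponding second moment. Therefore

$$
M\le\frac1n\mathbb E_P[w^2]+\|b\|^2=\mathbb E_P[h]-\|b\|^2.\tag{4}
$$

**Changing the measure.** Both $w$ and $\mathbb 1\{j=0\}/\alpha_0$ lie in $[0,1/\alpha_0]$. Hence $\|\psi\|\le1/\alpha_0$, $\|b\|\le1/\alpha_0$, and $|h|\le3/\alpha_0^2$, so Lemma A.1 applies with $\lambda=8/\alpha_0^2$. Moreover,

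$$
\frac{h^2}{\lambda}\le\frac{\alpha_0^2}{8}\Big(\frac{2w^4}{n^2}+8\|b\|^2\|\psi\|^2\Big)\le\frac{w^2}{4n^2}+\|b\|^2.
$$

When we apply the lemma in (4), the terms $\|b\|^2$ cancel. Since $\mathbb E_{\widetilde P}[\psi]=0$ and $\mathbb E_{\widetilde P}[w^2]=d_2(\widetilde p_0\|\widetilde q)$, we obtain

$$
M\le\Big(\frac1n+\frac1{4n^2}\Big)d_2(\widetilde p_0\|\widetilde q)+\frac8{\alpha_0^2}D_{\rm KL}(\widetilde P\|P).\tag{5}
$$

**Evaluating the divergence.** Let $\Delta_t=f_j(x_t)-\widetilde f_j(x_t)$ and $\xi_t=s_{t+1}-\widetilde f_j(x_t)$. Only the transition factors differ between the two laws, so

$$
\log\frac{\widetilde P(j,\tau)}{P(j,\tau)}=\frac1{2\sigma_{\mathcal P}^2}\sum_{t=0}^{T-1}\big(\|\Delta_t\|^2-2\xi_t^\top\Delta_t\big).
$$

We may assume that each $\mathbb E_{\widetilde P}\|\Delta_t\|^2$ is finite, since otherwise (6) below is trivial. Under $\widetilde P$, the noise $\xi_t$ is centered and independent of $\Delta_t$, so the cross terms have mean zero. Substituting in (5), and using $d_2\le n/n_0$ from (1) in the $1/(4n^2)$ term, gives

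$$
M\le\frac{d_2(\widetilde p_0\|\widetilde q)}n
+\frac4{\alpha_0^2\sigma_{\mathcal P}^2}\sum_{j=0}^m\alpha_j\sum_{t=0}^{T-1}\mathbb E_{\tau\sim\widetilde p_j}\|f_j(x_t)-\widetilde f_j(x_t)\|^2
+\frac1{4n_0n}.\tag{6}
$$

Finally, multiply by $dB^2$ and average over the tasks. The densities $\widetilde p_j$ are fixed, so by Tonelli's theorem we may average inside $\mathbb E_{\tau\sim\widetilde p_j}$. With $\bar f_j$ and $\Sigma_j$ the mean and covariance of $f_j$,

$$
\mathbb E\|f_j(x)-\widetilde f_j(x)\|^2=\|\bar f_j(x)-\widetilde f_j(x)\|^2+\operatorname{Tr}\Sigma_j(x).\tag{7}
$$

The source terms vanish because $\widetilde f_j=f_j$, and $\sum_{j\in\mathcal J_{\rm tgt}}\alpha_j\widetilde p_j=\alpha_{\rm tgt}p_\alpha$. This gives (2). □

### A.2. Proof of Corollary 3.1

*Proof.* Inequality (6) was derived without using $\widetilde f_j=f_j$ for any $j$, or any relation among the $\widetilde f_j$. Multiply it by $dB^2$ and average over the tasks using (7). □

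### A.3. Proof of Proposition 3.1

*Proof.* Let $X=\mathrm dP/\mathrm dQ$ and $F(x)=x^2/(\alpha x+1-\alpha)$, so that the quantity to bound is $\mathbb E_Q[F(X)]$. The function

$$
xF''(x)=\frac{2(1-\alpha)^2x}{(\alpha x+1-\alpha)^3}
$$

increases up to $x=\frac{1-\alpha}{2\alpha}$, where it equals $\frac8{27\alpha}$, and decreases afterwards. Its maximum on $[0,C]$ is therefore $u(\alpha)$, which makes $u(\alpha)\,x\log x-F(x)$ convex on $[0,C]$. Since $\mathbb E_Q[X]=1$, Jensen's inequality gives

$$
u(\alpha)D_{\rm KL}(P\|Q)-\mathbb E_Q[F(X)]\ge-F(1)=-1.\qquad\square
$$
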